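# Keeping Realized Rewards Equal Makes Contextual Bandits Risk-Averse

Claude

*Autonomous unpublished manuscript*

## Abstract

User-side fairness asks a recommender to give different groups of users the same mean reward. The requirement is stated in expectation, but only the rewards actually received can be monitored. We ask how much utility remains when the realized total rewards of $m$ groups must stay within $B$ of each other at every round, and we find that the constraint acts as risk aversion. If recommendations may be withheld, the best reward per round is $\min_k C_{(k)}(\log k/B)$, where $C_{(k)}(\beta)$ is the $k$-th smallest of the groups' optimal certainty equivalents at risk aversion $\beta$. The formula holds for arbitrary groups with rewards in $[0,1]$, with an error of order $\log(e+\min\{B,\log m\})/B$ that is attained. We give a variant of LinUCB that never violates the constraint and reaches this value at a further cost of $\tilde O(d\sqrt T)$ per group. We also find the exact leading constant for two groups with equal optimal means, and the smallest achievable disparity among many identical groups when nothing may be withheld.

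## 1 Introduction

A bandit based recommender can serve some groups of users better than others. Huang, Labille, Wu, Lee and Heffernan [1] proposed to equalize the groups' cumulative mean rewards. Their definition concerns expectations. Their algorithm, Fair-LinUCB, reacts at each step to the *realized* difference, and their experiments report realized differences of 0.000. They also suggest extending the method to several multi-valued sensitive attributes, which creates many groups.

This raises a question that, to our knowledge, has not been studied: what does it cost to keep the realized rewards of all groups together at all times, and which items should then be recommended? For identical groups, equality in expectation is free. Realized equality is costly, because a run of bad luck in one group holds back all the others.

**Table 1: Illustrative example. Optimal reward per round as $m\to\infty$.**

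| Tolerance $B$ | Only video 1 available | Both available | Video to use |
|---|---|---|---|
| $10\log m$ | 0.488 | 0.488 | 1 |
| $4\log m$ | 0.469 | 0.469 | 1 |
| $2\log m$ | 0.438 | 0.450 | 2 |
| $\log m$ | 0.380 | 0.450 | 2 |

As an example, take $m$ identical groups of students whose total learning gains must stay within $B$ of each other. Video 1 gives a gain of 0 or 1 with equal probability, and video 2 always gives 0.45. The recommender may also show nothing. Table 1, computed from Theorem 4.1, shows that the video with the lower mean becomes the right choice as the tolerance shrinks. One might hope to do better by giving the risky video to the leading groups and the safe video to those behind. The theorem shows that no such adaptive scheme gains anything in the limit.

We make three contributions. First, we determine the optimal utility for any number of heterogeneous groups, up to an error whose order is attained (Theorems 4.1 and 5.2). Second, we give a learning algorithm, Gated-LinUCB, that reaches this utility and is fair on every sample path (Theorem 4.2). Third, we obtain sharp constants for two groups (Theorem 5.1) and for recommenders that must always recommend something (Theorem 5.3).

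## 2 Related Work

### 2.1 Fairness toward Users in Bandits

Chzhen et al. [4] equalize realized group costs at the final round, without a null action. Their total tolerance is of order $\sqrt T$ up to logarithms, which they regard as the natural floor set by central limit fluctuations. For rewards, we treat every tolerance down to a constant, impose it at all rounds, and determine the price of going below that floor.

Ben-Porat et al. [5] study our disparity measure under the name envy, for identical agents whose rewards are correlated within a round. They bound its growth under several arrival orders. In a restricted setting they also cap it while approximating the optimal welfare. Sinclair et al. [6] prove an envy-efficiency trade-off for dividing a fixed supply. Other user-side notions concern the burden of exploration [7] or similar treatment of similar contexts [8]. Entropic risk has been adopted as a bandit objective by choice [9]. Here it follows from a fairness constraint, which also fixes its parameter.

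### 2.2 Synchronized Queues

Several of our ideas come from this literature. Pausing whoever is too far ahead is the bounded staleness rule of parallel computing [10]. The scaling of throughput under such blocking has been studied for multicast and fork-join networks [11, 12]. The certainty equivalent of a service process is its effective capacity [13].

The closest result is that of Schol et al. [14]. Among $m$ uncontrolled fork-join queues with unlimited buffers, the largest wait is about $\log m$ divided by the Cramér–Lundberg exponent, and they extend this to several classes of servers. Our bounds hold against all adaptive choices of arms, and our main bound is uniform over finite $m$ and over all reward laws.

Exponential potentials are standard in load balancing [15]. Our two-group constant is the one suggested by Brownian motion between two barriers [16].

## 3 Preliminary

Logarithms are natural, $z^+=\max\{z,0\}$, and $\|\mathbf x\|_A=\sqrt{\mathbf x^{\mathrm T}A\mathbf x}$. Constants in $O(\cdot)$ are absolute except in Section 5.3.

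### 3.1 Confidence Bounds of LinUCB

LinUCB [2] fits a ridge regression and picks the arm with the largest upper confidence bound. Let the features $\mathbf x_i\in\mathbb R^d$ be chosen adaptively with $\|\mathbf x_i\|_2\le1$. Let $y_i\in[0,1]$ have conditional mean $\langle\boldsymbol\theta,\mathbf x_i\rangle$, where $\|\boldsymbol\theta\|_2\le\sqrt d$. Put $A_n=I+\sum_{i\le n}\mathbf x_i\mathbf x_i^{\mathrm T}$ and $\hat{\boldsymbol\theta}_n=A_n^{-1}\sum_{i\le n}y_i\mathbf x_i$.

**Lemma 3.1** (Theorem 2 and Lemmas 10 and 11 in [3]). *With probability at least $1-\delta$, for all $n$,*
$$\|\hat{\boldsymbol\theta}_n-\boldsymbol\theta\|_{A_n}\le\sqrt d+\tfrac12\sqrt{2\log(1/\delta)+d\log(1+n/d)}.$$
*Moreover, every such sequence of features satisfies $\sum_{i\le n}\|\mathbf x_i\|^2_{A_{i-1}^{-1}}\le2d\log(1+n/d)$.*

### 3.2 Certainty Equivalents

For $\beta>0$ define
$$u_\beta(r)=\frac{1-e^{-\beta r}}{\beta},\qquad \rho_\beta(Y)=-\frac1\beta\log\mathbb E e^{-\beta Y},$$
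and let $u_0(r)=r$ and $\rho_0(Y)=\mathbb EY$. Then $u_\beta(\rho_\beta(Y))=\mathbb Eu_\beta(Y)$, so $\rho_\beta(Y)$ is the certainty equivalent of $Y$ at risk aversion $\beta$.

**Lemma 3.2.** *(i) If $Y\in[0,1]$, then $\rho_\beta(Y)$ is non-increasing in $\beta$, and*
$$|\rho_\beta(Y)-\rho_{\beta'}(Y)|\le\frac{|\beta-\beta'|}{\max\{8,\beta,\beta'\}}.$$
*(ii) If $Y\in[0,2]$, then $e^{-\beta}\mathbb EY\le\rho_\beta(Y)\le\mathbb EY$.*

*Proof.* (i) Let $\psi(\beta)=\beta\rho_\beta(Y)$. Then $\psi'$ and $-\psi''$ are the mean and variance of a tilted law on $[0,1]$, so $\psi'\ge0$ and $-1/4\le\psi''\le0$. Hence $\rho_\beta=\int_0^1\psi'(s\beta)\,ds$ has derivative in $[-1/8,0]$. For $\beta<\beta'$, the inequality $\psi(\beta')\ge\psi(\beta)$ also gives $\rho_\beta-\rho_{\beta'}\le1-\beta/\beta'$.

(ii) The upper bound is Jensen's inequality. For the lower bound, concavity gives $\rho_\beta(Y)\ge\mathbb Eu_\beta(Y)\ge\frac12u_\beta(2)\,\mathbb EY\ge e^{-\beta}\mathbb EY$. ∎

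## 4 Contextual Bandits with Realized Fairness

### 4.1 Problem Formulation

There are $m\ge2$ groups. In each round $t$, one user arrives from each group $g$ with context $c_{t,g}\sim\mathcal D_g$, independently of the other users and of the past. The policy sees all $m$ contexts and treats the users one at a time, in any order. It picks an arm $a_{t,g}$ from a finite set and observes a reward $r_{t,g}\in[0,1]$. Given everything before it, this reward has a law that depends only on $(c_{t,g},a_{t,g})$. Except in Section 5.3, there is a *null arm*, which recommends nothing and has reward 0. Let $\mathcal F_t$ be the history after round $t$, and put
$$S_{t,g}=\sum_{s\le t}r_{s,g},\qquad M_t=\min_gS_{t,g},\qquad D_t=\max_gS_{t,g}-M_t.$$

Fix $B\ge6$. A policy is **$B$-fair** if $D_t\le B$ almost surely for all $t$. In the terms of [1], any two cumulative mean rewards then differ by at most $B/t$ at every round. We measure utility by $\mathbb EM_T$, which for a fair policy is within $B$ of every group's expected total. Let $V_T(B)$ be the supremum of this utility over $B$-fair policies that know the model.

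Let $\rho_\beta(c,a)$ be the certainty equivalent of arm $a$ in context $c$. Put $\rho^*_\beta(c)=\max_a\rho_\beta(c,a)$ and $\Delta_\beta(c,a)=\rho^*_\beta(c)-\rho_\beta(c,a)$, and define
$$C_g(\beta)=\rho_\beta\big(\rho^*_\beta(c)\big),\qquad c\sim\mathcal D_g.$$
This is the largest certainty equivalent that any map from contexts to arms gives to a random user of group $g$. It therefore inherits Lemma 3.2(i). Write $\mu_g=C_g(0)$, and let $C_{(k)}(\beta)$ be the $k$-th smallest of $C_1(\beta),\dots,C_m(\beta)$. Our results involve
$$\Phi=\min_{1\le k\le m}C_{(k)}\Big(\frac{\log k}{B}\Big),\qquad \varepsilon=\frac{\log(e+\min\{B,\log m\})}{B}.$$

The term $k=1$ equals $\min_g\mu_g$, which is the optimum under equality in expectation. The other terms are new bottlenecks: any $k$ groups limit the system to the best of their certainty equivalents at risk aversion $\log k/B$.

For learning, we assume known features with $\|\mathbf x(c,a)\|_2\le1$ and one of two models for the non-null arms. All unknown parameters have norm at most $\sqrt d$.

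- **(A) Additive noise,** as in [1]. The reward is $\langle\boldsymbol\theta,\mathbf x(c,a)\rangle$ plus zero-mean noise whose law does not depend on the arm.
- **(B) Linear laws.** For every $\beta>0$, $\mathbb E[u_\beta(r)\mid c,a]=\langle\boldsymbol\theta_\beta,\mathbf x(c,a)\rangle$. This covers linear Bernoulli rewards. With indicator features, it also covers arbitrary reward laws on finitely many contexts.

### 4.2 Gated-LinUCB Algorithm

Group $g$ is *open* in round $t$ if $S_{t-1,g}\le M_{t-1}+B-1$, and *closed* otherwise. A *gated* policy gives the null arm to closed groups. Rewards are at most 1 and $M_t$ never decreases, so every gated policy is $B$-fair.

Each group also receives a *level* $j_g\in\{0,\dots,J\}$, where $J=\lfloor\log m\rfloor$. Level $j$ uses the risk aversion
$$\beta_j=\frac{j+3\log(e+j)}{B-3}.$$
An assignment of levels is *admissible* if, for each $j$, at most $e^{j+1}$ groups have level $j$. Thus only a few groups may be treated as nearly risk-neutral. Algorithm 1 tests every level on every group and then commits to an assignment.

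**Algorithm 1: Gated-LinUCB**

1. Set $\Lambda=\log(1+mT)$, $\alpha=3\sqrt{d\Lambda}$ and $N=\lceil(d\Lambda B)^2\rceil$. Initialize $A=I$, all $\mathbf b_j=\mathbf 0$, and all counters $n_g=0$.
2. For $t=1,\dots,T$:
   - If the levels are not frozen, set $j_g=\min\{\lfloor n_g/N\rfloor,J\}$ for all $g$.
   - Give closed groups the null arm. Give each open group the non-null arm whose feature maximizes $\langle A^{-1}\mathbf b_{j_g},\mathbf x\rangle+\alpha\|\mathbf x\|_{A^{-1}}$.
   - After the round, for each open group, add $\mathbf x\mathbf x^{\mathrm T}$ to $A$, add $u_{\beta_j}(r_{t,g})\mathbf x$ to each $\mathbf b_j$, and increment $n_g$.
   - When all $n_g$ have first reached $(J+1)N$, let $\hat C_g(j)$ be $\rho_{\beta_j}$ of the empirical reward law of $g$'s first $N$ recommendations at level $j$. Freeze an admissible assignment that maximizes $\min_g\hat C_g(j_g)$.

The last step is a bottleneck assignment problem and takes polynomial time. The *plain variant* of the algorithm has no levels and regresses on $r$ itself. It is ordinary LinUCB behind the gate.

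### 4.3 Utility Analysis

The first theorem needs neither (A) nor (B).

**Theorem 4.1.** *For every instance and every $T$,*
$$T\Phi-O(T\varepsilon)-B\;\le\;V_T(B)\;\le\;T(\Phi+8\varepsilon).$$
*The lower bound is attained by a gated policy with one fixed map from contexts to arms per group. Moreover, every policy, fair or not, satisfies*
$$\mathbb EM_T\le T(\Phi+8\varepsilon)+\mathbb E\,\#\{t<T:D_t>B\}.\tag{4.1}$$

*Proof.* We begin with three lemmas. The first removes the influence of the policy on the rewards.

**Lemma 4.1.** *Let $\beta\ge0$ be determined by $\mathcal F_{t-1}$. Define the $\beta$-corrected reward $\tilde r_{t,g}=r_{t,g}+\Delta_\beta(c_{t,g},a_{t,g})\in[0,2]$. Under any policy, conditionally on $\mathcal F_{t-1}$, the variables $u_\beta(\tilde r_{t,g})$ have means $u_\beta(C_g(\beta))$ and are pairwise uncorrelated.*

*Proof.* Adding a constant to a variable adds the same constant to its certainty equivalent. Hence $u_\beta(\tilde r_{t,g})=u_\beta(\rho^*_\beta(c_{t,g}))+\zeta_g$, where $\zeta_g$ has mean zero given all contexts of the round and everything else that precedes $g$'s reward. The $\zeta_g$ are thus uncorrelated with each other and with every function of the contexts. The contexts are independent, and the claim follows. ∎

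**Lemma 4.2.** *If $0\le\lambda\le\log m$, $\beta\ge0$ and $|\beta-\lambda/B|\le K\big(\log(e+\lambda)/B+\lambda/B^2\big)$, then $|C_g(\beta)-C_g(\lambda/B)|\le2K\varepsilon$.*

*Proof.* By Lemma 3.2(i), the difference is at most
$$K\,\frac{\log(e+\lambda)}{\max\{B,\lambda\}}+K\,\frac{\lambda/B}{\max\{B,\lambda\}}.$$
The second fraction is at most $1/B\le\varepsilon$. The first is at most $\varepsilon$ if $\lambda\le B$, and also if $\lambda>B$, because $\log(e+\lambda)/\lambda$ is decreasing. ∎

**Lemma 4.3.** *Consider a gated policy started from any totals, an admissible assignment $(j_g)$, and $v\in[0,1]$. Let $\tilde r_{t,g}\in[r_{t,g},2]$ be adapted variables whose certainty equivalent at $\beta_{j_g}$, given $\mathcal F_{t-1}$, is at least $v$. Put $\gamma_t=\max_{g\text{ open}}(\tilde r_{t,g}-r_{t,g})$. Then for every bounded stopping time $\tau$,*
$$\mathbb E[M_\tau-M_0]\ge\big(v-O(1/B)\big)\mathbb E\tau-\mathbb E\sum_{t\le\tau}\gamma_t-B.$$

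*Proof.* Let $b=B-2$ and $\xi_{t,g}=v-\tilde r_{t,g}\in[-2,1]$. Give each group a virtual queue of capacity $b$, starting at $Q_{0,g}=0$, and record its overflow:
$$Q_{t,g}=\min\{b,(Q_{t-1,g}+\xi_{t,g})^+\},\qquad U_{t,g}=(Q_{t-1,g}+\xi_{t,g}-b)^+.$$
Let $H_0=M_0$ and $H_t=H_{t-1}+v-\gamma_t-\sum_gU_{t,g}$. We show by induction that $S_{t,g}\ge H_t-Q_{t,g}$ for all $g$. If $g$ is open, then
$$S_{t,g}\ge H_{t-1}+v-\gamma_t-(Q_{t-1,g}+\xi_{t,g})\ge H_t-Q_{t,g},$$
since $Q_{t-1,g}+\xi_{t,g}\le Q_{t,g}+U_{t,g}$. If $g$ is closed, then
$$S_{t,g}>M_{t-1}+B-1\ge H_{t-1}-b+B-1=H_{t-1}+1\ge H_t.$$
Therefore $M_\tau\ge H_\tau-b$, and it remains to bound the overflows.

Fix a group, drop its index, and let $\beta$ be its risk aversion. The function $f(q)=e^{\beta q}-1-\beta q$ is convex and nonnegative, with $f(0)=0$. Hence
$$f(Q_{t-1}+\xi_t)\ge f(Q_t)+f'(b)U_t.$$
Given $\mathcal F_{t-1}$ we have $\mathbb Ee^{\beta\xi_t}\le1$. So for $q\ge0$,
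$$\mathbb Ef(q+\xi_t)-f(q)=e^{\beta q}(\mathbb Ee^{\beta\xi_t}-1)-\beta\,\mathbb E\xi_t\le\mathbb Ef(\xi_t)\le2\beta^2e^\beta.$$
Summing up to $\tau$ and dividing by $f'(b)=\beta(e^{\beta b}-1)$ gives
$$\mathbb E\sum_{t\le\tau}U_t\le\frac{2\beta}{e^{\beta(B-3)}-1}\,\mathbb E\tau.$$
By admissibility, the sum of these coefficients over all groups is at most
$$\sum_{j\ge0}\frac{2e^{j+1}\beta_j}{e^j(e+j)^3-1}=O(1/B).\qquad∎$$

*Lower bound.* For each $k$, at least $m-k+1$ groups satisfy $C_g(\log k/B)\ge\Phi$. Going through $k=m,\dots,1$, we can therefore give the groups distinct ranks $k_g$ with $C_g(\log k_g/B)\ge\Phi$. The levels $j_g=\lfloor\log k_g\rfloor$ are admissible. Since $B-3\ge B/2$, Lemma 4.2 applies with $\lambda=\log k_g$ and $K=6$, so
$$\min_gC_g(\beta_{j_g})\ge\Phi-12\varepsilon.\tag{4.2}$$
Give each open group an arm that maximizes $\rho_{\beta_{j_g}}(c,\cdot)$. By Lemma 4.1, Lemma 4.3 applies to the $\beta_{j_g}$-corrected rewards, with $v=\min_gC_g(\beta_{j_g})$ and $\gamma_t=0$. This proves the lower bound.

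*Upper bound.* It suffices to prove (4.1). Let $k$ attain the minimum in $\Phi$. If $k=1$, then $\mathbb EM_T\le T\min_g\mu_g=T\Phi$. Otherwise, let $\lambda=\log k$, let $G$ be a set of $k$ groups with $C_g(\lambda/B)\le\Phi$, and set
$$\beta=\frac{\lambda-\log(1+\lambda)}{B+3},\qquad\Psi_t=-\frac1\beta\log\Big(\frac1k\sum_{g\in G}e^{-\beta S_{t,g}}\Big).$$
Then $\Psi_0=0$, $\Psi_t\ge M_t$, and $\Psi_t-\Psi_{t-1}\le1$. Lemma 4.2 with $K=3$ gives $C_g(\beta)\le\Phi+6\varepsilon$ for $g\in G$.

Condition on $\mathcal F_{t-1}$ and suppose that $D_{t-1}\le B$. Let $w_g\propto e^{-\beta S_{t-1,g}}$ be probability weights on $G$. Then $\sum_gw_g^2\le\max_gw_g\le e^{\beta B}/k$. Using the $\beta$-corrected rewards, put
$$y_g=e^{-\beta(\tilde r_{t,g}-C_g(\beta))}\in[e^{-2\beta},e^\beta],\qquad X=\sum_{g\in G}w_gy_g.$$
Since $r_{t,g}\le\tilde r_{t,g}$,
$$\Psi_t-\Psi_{t-1}=-\frac1\beta\log\sum_{g\in G}w_ge^{-\beta r_{t,g}}\le\Phi+6\varepsilon-\frac1\beta\log X.$$
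By Lemma 4.1, the $y_g$ are uncorrelated with mean 1. Their range then gives $\operatorname{Var}y_g\le(e^\beta-1)(1-e^{-2\beta})\le2\beta^2e^\beta$. Consequently,
$$\mathbb E[-\log X]\le\mathbb E\Big[\frac1X-1\Big]=\mathbb E\frac{(X-1)^2}{X}\le e^{2\beta}\operatorname{Var}X\le\frac{2\beta^2e^{\beta(B+3)}}{k}=\frac{2\beta^2}{1+\lambda}.$$
As $2\beta/(1+\lambda)\le2/B\le2\varepsilon$, the expected increment of $\Psi$ is at most $\Phi+8\varepsilon$. In rounds with $D_{t-1}>B$ the increment is at most 1. Summing over $t$ proves (4.1). ∎

**Corollary 4.1.** *Suppose all groups share a fixed context law, with common function $C$. If $B=b\log m$ for a fixed $b>0$, then the optimal long-run reward per round tends to $C(1/b)$ as $m\to\infty$.*

Indeed, $\Phi=C(1/b)$ and $\varepsilon\to0$.

The theorem also covers groups of unequal size. Suppose group $g$ sends a batch of $\nu_g$ independent users per round, whose arms are chosen together, and let $r_{t,g}$ be their average reward. Viewing the batch as one user replaces $C_g(\beta)$ by $C_g(\beta/\nu_g)$. At a given rank, members of smaller groups are therefore served more cautiously.

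### 4.4 Regret Analysis

Behind the gate, a mistake made for one group can delay all $m$ groups. The next theorem shows that the learning cost per group still grows only polylogarithmically with $m$.

**Theorem 4.2.** *Let $6\le B\le\sqrt T$. Under (A), run the plain variant. Under (B), assume $B\ge\log m$ and run Algorithm 1. In both cases the policy is $B$-fair, and*
$$\mathbb EM_T\ge T\Phi-O\big(T\varepsilon+d\sqrt T\log^{5/2}(mT)\big).$$

*Proof.* For a recommendation $(c,a)$ made at risk aversion $\beta$, let $\Gamma=u_\beta(\rho^*_\beta(c))-u_\beta(\rho_\beta(c,a))$. In the plain variant, $\beta=0$. Since $u_\beta'\ge e^{-\beta}$ on $[0,1]$, we have $\Delta_\beta(c,a)\le e^\beta\Gamma$.

Apply Lemma 3.1 with $\delta=e^{-3\Lambda}$ to each of the at most $m$ regressions. With probability at least $1-1/T$, all confidence bounds of radius $\alpha$ hold, and then $\Gamma\le2\alpha\|\mathbf x\|_{A^{-1}}$ for every recommendation. Take any $n$ recommendations from distinct rounds. When each is made, $A$ dominates $I$ plus the Gram matrix of the earlier ones among them. Lemma 3.1 and the Cauchy–Schwarz inequality show that, for all such selections at once,
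$$\sum\Gamma\le2\alpha\sqrt{2nd\Lambda}\le9d\Lambda\sqrt n.\tag{4.3}$$
Failure events of probability $O(1/T)$ change the expectations below by $O(1)$.

*Model (A).* Here $\Delta_\beta=\Delta_0$ on non-null arms, for every $\beta$. Apply Lemma 4.3 with the levels of (4.2) and their corrected rewards. These levels are used only in the analysis. Each $\gamma_t$ is the gap $\Gamma$ of one recommendation in round $t$, so (4.3) gives $\sum_t\gamma_t\le9d\Lambda\sqrt T$. The claim follows.

*Model (B), testing phase.* Since $B\ge\max\{6,\log m\}$, we have $\beta_J\le5$. Let $\tau$ be the round in which the levels are frozen, or $T$ if they never are. Correct each group's reward at its current level $j$. By Lemmas 3.2(ii) and 4.1, the conditional certainty equivalent of this corrected reward at $\beta_J$ is at least
$$e^{-\beta_J}C_g(\beta_j)\ge e^{-2\beta_J}\mu_g\ge e^{-2\beta_J}\Phi.$$
Assigning level $J$ to all groups is admissible. Lemma 4.3 with this assignment and (4.3) give
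$$\mathbb EM_\tau\ge e^{-2\beta_J}\Phi\,\mathbb E\tau-O(T/B+d\Lambda\sqrt T).$$
By round $\tau$, some group has received at most $(J+1)N$ recommendations. Thus $M_\tau\le\min\{T,(J+1)N\}\le\sqrt{T(J+1)N}$. Multiplying the last display by $e^{2\beta_J}$ and using $e^{2\beta_J}-1=O((J+1)/B)$, we obtain
$$\Phi\,\mathbb E\tau-\mathbb EM_\tau\le O\big(T/B+d\Lambda(J+1)^{3/2}\sqrt T\big).\tag{4.4}$$

*Model (B), frozen phase.* Fix $g$ and $j$. Whether round $t$ supplies one of the $N$ test rewards for $(g,j)$ is determined by $\mathcal F_{t-1}$. In such a round, $u_{\beta_j}(r_{t,g})+\Gamma$ lies in $[0,2]$ and has conditional mean $u_{\beta_j}(C_g(\beta_j))$. By the Azuma–Hoeffding inequality and a union bound, all completed averages of these variables are within $3\sqrt{\Lambda/N}$ of their means, except with probability $2m^2e^{-9\Lambda/2}\le1/T$. Combining this with (4.3) for $n=N$ gives
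$$|\hat C_g(j)-C_g(\beta_j)|\le\frac{12e^5d\Lambda}{\sqrt N}=O(1/B).$$
By (4.2), the frozen levels therefore satisfy $\min_gC_g(\beta_{j_g})\ge\Phi-O(\varepsilon)$. Apply Lemma 4.3 conditionally on $\mathcal F_\tau$, with $v$ equal to this minimum, and use (4.3) again:
$$\mathbb E[M_T-M_\tau]\ge\Phi\,\mathbb E[T-\tau]-O(T\varepsilon+d\Lambda\sqrt T).$$
Together with (4.4), this proves the theorem. ∎

**Corollary 4.2.** *Under the conditions of Theorem 4.2, the regret against the best $B$-fair policy satisfies $V_T(B)-\mathbb EM_T\le O(T\varepsilon)+\tilde O(d\sqrt T)$.*

The second term is the usual LinUCB rate. The first is the accuracy to which Theorem 4.1 identifies the optimum. It is linear in $T$ for fixed $B$, and we do not claim sublinear regret against the exact optimum in that regime.

## 5 Analytical Evaluation

We now examine three settings more closely. All findings in this section are proved, and no simulations are used.

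### 5.1 Comparison with Baselines for Two Groups

Let $m=2$ and $\mu_1=\mu_2=\mu$, so that equality in expectation is free. Here $\varepsilon$ is of order $1/B$, and a finer argument gives the exact constant. Let $R_T=2\mu T-\mathbb E[S_{T,1}+S_{T,2}]$ be the ordinary regret. Let $s^2(c)$ be the least reward variance among the arms of highest mean in context $c$, and put
$$\sigma^2=\sum_{g=1}^2\Big(\operatorname{Var}_{c\sim\mathcal D_g}\rho^*_0(c)+\mathbb E_{c\sim\mathcal D_g}s^2(c)\Big).$$
Assume that $\sigma^2>0$ and that, for some $\kappa\ge0$, $\operatorname{Var}(r\mid c,a)\ge s^2(c)-\kappa\Delta_0(c,a)$ for all $c$ and $a$. Such a $\kappa$ exists whenever there are finitely many contexts. For Bernoulli rewards and under (A), $\kappa=1$ works.

**Theorem 5.1.** *The least regret of a $B$-fair policy that knows the model satisfies*
$$\frac{\sigma^2T-B^2}{2B+6+\kappa}\le\inf R_T\le\frac{\sigma^2T}{2B-3}.$$
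*For every policy, the number $F$ of rounds $0\le t<T$ with $D_t\le B$ satisfies*
$$\sigma^2\,\mathbb EF\le(4B+8+\kappa)(R_T+\sqrt T).$$

*Proof.* Let $Z_t=S_{t,1}-S_{t,2}$ and $z_t=Z_t-Z_{t-1}$. Let $\tilde z_t$ be the difference of the two $0$-corrected rewards, and let $\delta_t$ be the sum of the two gaps $\Delta_0$. Then $R_T=\mathbb E\sum_t\delta_t$, $|z_t-\tilde z_t|\le\delta_t$ and $|\tilde z_t|\le2$. In particular, $z_t^2\ge\tilde z_t^2-4\delta_t$.

Given $\mathcal F_{t-1}$, Lemma 4.1 and the variance assumption give $\mathbb E\tilde z_t=0$ and $\mathbb E\tilde z_t^2\ge\sigma^2-\kappa\,\mathbb E\delta_t$. Therefore
$$|\mathbb Ez_t|\le\mathbb E\delta_t,\qquad\mathbb Ez_t^2\ge\sigma^2-(4+\kappa)\,\mathbb E\delta_t.$$
Let $h(z)=z^2$ for $|z|\le B+1$, continued by its tangent lines outside this interval. Since $h$ is convex and $|z_t|\le1$,
$$h(Z_t)-h(Z_{t-1})\ge h'(Z_{t-1})z_t+z_t^2\,\mathbf 1\{D_{t-1}\le B\}.$$
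Taking expectations, summing, and using $|h'|\le2(B+1)$, we get
$$\sigma^2\,\mathbb EF\le\mathbb Eh(Z_T)+(2B+6+\kappa)R_T.$$
A fair policy has $F=T$ and $h(Z_T)\le B^2$, which gives the lower bound. For any policy, $\mathbb Eh(Z_T)\le2(B+1)\mathbb E|Z_T|\le2(B+1)(R_T+2\sqrt T)$, which gives the bound on $\mathbb EF$.

For the upper bound, use the gate, and give open groups an arm of highest mean with variance $s^2(c)$. If both groups are open, $Z_t^2$ grows by $\sigma^2$ in expectation. If one is closed, the expected change is at most $-2(B-1)\mu+\mu$. The regret is $\mu$ times the expected number of rounds with a closed group. Hence $0\le\mathbb EZ_T^2\le\sigma^2T-(2B-3)R_T$. ∎

For $1\ll B\ll\sqrt T$, the optimal regret is thus $(1+o(1))\sigma^2T/(2B)$. Now consider any algorithm with regret $\tilde O(\sqrt T)$, the rate stated for both LinUCB and Fair-LinUCB in [1]. Fix $\eta\in(0,1/2)$ and take $B=T^{1/2-\eta}$. The theorem shows that the two cumulative mean rewards are within $t^{-1/2-\eta}$ of each other in only $\tilde O(T^{1-\eta})$ rounds in expectation.

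### 5.2 Impact of Heterogeneous Groups

When many values of $k$ are bottlenecks at once, their effects accumulate. This shows that the error term in Theorem 4.1 has the right order.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, whenever $\min\{B,\log m\}$ is large enough, some instance has $\limsup_TV_T(B)/T\le\Phi-c_0\varepsilon$.*

*Proof.* We may assume that $L:=\log m\le B$. Otherwise, use $\lfloor e^B\rfloor$ groups in the construction, and give the other groups an arm with sure reward 1.

Let $\omega_g=\max\{\log g,L/2\}/B\le1$. Give group $g$ one non-null arm, which is Bernoulli with mean $p_g=1/(1+e^{-\omega_g/2})$. Then $C_g(\omega_g)=1/2$. So $C_g(\log k/B)\ge1/2$ for all $g\ge k$, and $\Phi\ge1/2$.

Draw every user's Bernoulli reward whether or not the arm is played. Centered at $1/2$, the draws of group $g$ form a walk with steps $\pm1/2$ and drift $p_g-1/2=\Theta(L/B)$. Let
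$$x=\Big\lceil B+\frac{B\log L}{2L}\Big\rceil,\qquad n=\Big\lceil\frac{2x}{\min_g(p_g-1/2)}\Big\rceil=O(B^2/L).$$
By the gambler's ruin formula, walk $g$ ever reaches $-x$ with probability $e^{-\omega_gx}$. Conditioned on doing so, it has the opposite drift and mean hitting time $x/(p_g-1/2)$. By Markov's inequality, it reaches $-x$ within $n$ steps with probability at least $e^{-\omega_gx}/2$. For $g\ge\sqrt m$ this is at least $1/(2eg\sqrt L)$. These probabilities sum to $\Omega(\sqrt L)$, and the walks are independent. So some walk reaches $-x$ within $n$ steps, except with probability $e^{-\Omega(\sqrt L)}$.

Fix a $B$-fair policy, continued with null arms after round $T$. Divide time into cycles. Each cycle restarts the walks and ends at the first hit of $-x$ or after $n$ rounds.

If there is a hit, $M_t-t/2$ changes by at most $B-x$ over the cycle, because the group concerned started within $B$ of the minimum. Otherwise, the change is at most the position after $n$ steps of the walk of the group that started lowest. This position has $L^2$ norm $O(B)$. By the Cauchy–Schwarz inequality, the conditional expected change over a cycle is at most
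$$-(1-o(1))\frac{B\log L}{2L}+O(B)e^{-\Omega(\sqrt L)}\le-\frac{B\log L}{4L}$$
for large $L$. At least $T/n$ cycles start before time $T$, and all of them end by time $T+n$. Therefore
$$\mathbb EM_T\le\frac{T+n}{2}-\frac Tn\cdot\frac{B\log L}{4L}=\frac{T+n}{2}-\Omega(T\varepsilon).\qquad∎$$

### 5.3 Impact of the Null Arm

The upper bounds on utility above remain valid without a null arm. However, a leading group can then be slowed only by a poor item, whose reward is also random. A sure bound on $D_t$ is in general impossible, so we consider its time average.

Let all groups share a fixed context law. Assume that each context has a best and a worst arm in the sense of stochastic dominance, as is the case for Bernoulli rewards and under (A). Let $Y^+$ and $Y^-$ be a random user's rewards from these two arms. Fix a rate $v\in(\mathbb EY^-,\mathbb EY^+)$ with $\Pr(Y^+<v)>0$ and $\Pr(Y^->v)>0$. Let $\beta^+$ and $\beta^-$ be the positive solutions of
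$$\mathbb Ee^{-\beta^+(Y^+-v)}=1,\qquad\mathbb Ee^{-\beta^-(v-Y^-)}=1.$$
Then $\mathcal R(v)=1/\beta^++1/\beta^-$ is the sum of the Aumann–Serrano riskiness indices [17] of the gambles $Y^+-v$ and $v-Y^-$.

**Theorem 5.3.** *Among policies with $\mathbb ES_{T,g}/T\to v$ for every $g$,*
$$\inf\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb ED_t=(\mathcal R(v)+o(1))\log m\qquad\text{as }m\to\infty.$$

*Proof.* Generate each reward by applying its quantile function to a fresh uniform variable. Under any policy, $Y^-_{t,g}\le r_{t,g}\le Y^+_{t,g}$, where the pairs $(Y^-_{t,g},Y^+_{t,g})$ are i.i.d. and those of round $t$ are independent of $\mathcal F_{t-1}$.

*Upper bound.* Let $X_{t,g}=S_{t,g}-vt$. Give group $g$ its best arm if $X_{t-1,g}<0$, and its worst arm otherwise. Considering the last time at which $X_{\cdot,g}$ was nonnegative gives
$$-X_{t,g}\le1+\max_{0\le s\le t}\sum_{i=s+1}^t(v-Y^+_{i,g}).$$
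Doob's inequality, applied to the exponential martingale of the reversed sums, gives $\Pr(-X_{t,g}>1+z)\le e^{-\beta^+z}$. Symmetrically, $\Pr(X_{t,g}>1+z)\le e^{-\beta^-z}$. So every group has rate $v$. A union bound and integration give $\mathbb ED_t\le2+\mathcal R(v)(1+\log m)$.

*Lower bound.* Fix $\eta\in(0,1)$, and let $y=\mathbb E[Y^+e^{-\beta^+(Y^+-v)}]$. The function $\beta\mapsto\mathbb Ee^{-\beta(Y^+-v)}$ is strictly convex and equals 1 at both $0$ and $\beta^+$, so $y<v$. Cramér's theorem [18] states that a sum of $n$ independent copies of $Y^+$ is at most $ny$ with probability $e^{-n\beta^+(v-y)+o(n)}$. For
$$n=\Big\lfloor\frac{(1-\eta)\log m}{\beta^+(v-y)}\Big\rfloor,$$
this probability is $m^{-1+\eta+o(1)}$. The minimum of at least $m/2$ independent such sums therefore has expectation at most $ny+o(1)$.

Let $W_t$ be the lower median of the totals $S_{t,g}$, and put $\chi_t=\mathbb EW_t-vt$. At time $t-n$, at least $m/2$ groups are at or below $W_{t-n}$. Hence
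$$\mathbb EM_t-vt\le\chi_{t-n}-\frac{(1-\eta)\log m}{\beta^+}+O(1).$$
The symmetric argument for the maximum uses $Y^-$ and another lag $n'$. Subtracting the two bounds gives, uniformly in $t\ge\max\{n,n'\}$ and in the policy,
$$\mathbb ED_t\ge\chi_{t-n'}-\chi_{t-n}+(1-\eta)\mathcal R(v)\log m-O(1).$$

Sum this over $t\le T$. The $\chi$ terms telescope, and $|\chi_t-\chi_{t-1}|\le1$. So they contribute at most $|n-n'|\,|\chi_T|$ in absolute value, plus a quantity independent of $T$. We may assume that the limit superior in the theorem is finite. Then $\mathbb ED_T$ is bounded along a subsequence, on which $|\chi_T|\le\mathbb ED_T+|\mathbb ES_{T,1}-vT|=o(T)$. The limit superior is thus at least $(1-\eta)\mathcal R(v)\log m-O(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 6 Conclusion

We have shown that keeping the realized rewards of groups together changes what a contextual bandit should optimize. The mean is replaced by a certainty equivalent, and a set of $k$ groups under tolerance $B$ imposes risk aversion $\log k/B$. A gate with one fixed rule per group is optimal up to $O(\varepsilon)$ per round, and it can be learned at the LinUCB rate without ever violating fairness.

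Three questions remain open. The first is whether sublinear regret against the exact fair optimum can be achieved efficiently for fixed $B$. The second is the optimal trade-off without a null arm when the arms are not stochastically ordered. The third is how the formula changes when groups arrive in an arbitrary order.
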